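# The Spectrum Learned by Greedy Feature Construction

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the limit distribution of the frequencies selected by the greedy construction of cosine features. The answer is decided by the penalty in the linear model that is refitted after each selection. With any positive ridge penalty, the frequencies follow the amplitude spectrum of a band-limited target. Without the penalty, they follow the equilibrium measure of the set of admissible frequencies, which does not depend on the data. In one dimension we prove the second statement for every target and every input distribution, with a single non-asymptotic bound. In higher dimensions it fails for some targets, and we prove it for almost every band-limited target when the frequencies have finite precision.

## 1 Introduction

The inductive bias of a model with cosine features is described by the distribution of its frequencies. For random Fourier features [15], the user chooses this spectral measure. Oglic and Gärtner [13] avoid the choice by constructing the features greedily. Their method selects frequencies that match the current residual, refits a ridge regression model, and repeats. It therefore learns a spectral measure, and we ask which one.

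A natural guess is the normalized amplitude spectrum of the target, which minimizes the usual Monte Carlo bound for random features [8]. We show that the guess is correct for every positive ridge penalty, however small (Section 2.2). It is wrong when the penalty is zero. Although each frequency is chosen to match the residual, in one dimension the frequencies approach the arcsine law. The bound on the speed of this convergence does not involve the labels, and it involves the inputs only through their range (Section 2.3). In dimension $d$, the limit for a typical target has density proportional to $(s^2-\|w\|^2)^{-1/2}$, where $s$ is the frequency bound (Section 2.4).

Laws of this kind are known for greedy rules that ignore the target. To the best of our knowledge, none has been proved for selection by the residual. Section 3 gives examples and Section 4 discusses related work. All proofs are in Appendix B.

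## 2 Greedy spectra

In this section, we first specify the constructive procedure and its spectrum. We then treat the penalized fit, followed by the unpenalized fit in one and in several dimensions.

### 2.1 Overview

Let $\rho$ be a probability measure on a compact set $X\subset\{x\in\mathbb R^d:\|x\|\le R\}$, and let $f\in\mathcal L^2_\rho(X)$ be a real target. The measure may be the empirical measure of a sample. The set of admissible frequencies is $\Omega=\{w\in\mathbb R^d:\|w\|\le s\}$, and $\|\cdot\|_\Omega$ is the uniform norm on it. For $a\in\mathbb C$ and real $h\in\mathcal L^2_\rho(X)$, put

$$
(A_wa)(x)=\operatorname{Re}\big(ae^{i\langle w,x\rangle}\big),\qquad \hat h(w)=\int h(x)e^{-i\langle w,x\rangle}\,d\rho(x).
$$

Thus $A_wa$ is a cosine feature with amplitude $|a|$. Identifying $\mathbb C$ with $\mathbb R^2$, we have $\|A_w\|\le1$ and $A_w^*h=\hat h(w)$.

We study Algorithm 2 of [13] in an idealized form. There is one machine and one descent step per pass, without subsampling or pruning. Frequencies are selected by correlation with the residual, and a repeated frequency counts as a new feature.

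---

**Algorithm 1** GREEDYSPECTRUM

**Input:** target $f$ and penalty $\nu\ge0$

1. Set $f_0=0$ and $r_0=f$.
2. For $n=1,2,\dots$, as long as $r_{n-1}\ne0$:
   - choose $w_n\in\Omega$ that approximately maximizes $|\hat r_{n-1}(w)|$;
   - choose $(a_{n,j})_{j\le n}$ minimizing $\big\|f-\sum_{j\le n}A_{w_j}a_j\big\|_\rho^2+\nu\sum_{j\le n}|a_j|^2$;
   - set $f_n=\sum_{j\le n}A_{w_j}a_{n,j}$ and $r_n=f-f_n$.

---

As $\hat h$ is entire, it vanishes on $\Omega$ only if $h=0$. The following quantities are therefore well defined.

**Definition 1.** *The accuracy of step $n$ and the spectrum after $n$ steps are*

$$
\gamma_n=\frac{|\hat r_{n-1}(w_n)|}{\|\hat r_{n-1}\|_\Omega},\qquad \pi_n=\frac1{2n}\sum_{j\le n}(\delta_{w_j}+\delta_{-w_j}).
$$

**Definition 2.** *A complex measure $\mu$ on $\Omega$ with $\mu(-E)=\overline{\mu(E)}$ represents $f$ if $f(x)=\int e^{i\langle w,x\rangle}d\mu(w)$ for $\rho$-almost all $x$. The space of such band-limited targets is $\mathcal B$, and $\|f\|_{\mathcal B}$ is the least total variation of a representing measure.*

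By weak compactness, the least value is attained and $\mathcal B$ contains the hypothesis space $\overline{\mathrm{co}}(\mathcal F_{\cos})$ of [13]. If the support of $\rho$ has an interior point, the representing measure is unique by analyticity. For $f\in\mathcal B$, Fubini's theorem gives

$$
\langle f,h\rangle_\rho\le\|f\|_{\mathcal B}\,\|\hat h\|_\Omega. \tag{1}
$$

### 2.2 Penalized fit

A ridge penalty makes it cheaper to split a large amplitude among several copies of a feature. The greedy rule exploits this until the amplitudes are equal. The number of features in a region then measures the spectral mass of the target there.

**Theorem 1.** *Let $\nu>0$, $f\in\mathcal B\setminus\{0\}$, $B=\|f\|_{\mathcal B}$, and $\gamma_n\to1$. Then*

$$
n\|r_n\|_\rho^2\to0,\qquad \frac1n\sum_{j\le n}\big(n|a_{n,j}|-B\big)^2\to0 .
$$

*Every weak limit point of $\pi_n$ equals $|\mu|/B$ for a representing measure $\mu$ of least total variation. In particular, if the support of $\rho$ has an interior point, then $\pi_n\to|\mu|/B$.*

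### 2.3 Unpenalized fit in one dimension

**Definition 3.** *The equilibrium measure $\omega$ of $\Omega$ is the probability measure with density proportional to $(s^2-\|w\|^2)^{-1/2}$. For $d=1$ it is the arcsine law.*

A single residual can be arbitrary. The difference of two residuals, however, is a sum of cosines and so has few sign changes. We show that this alone makes its Fourier transform grow like a polynomial.

**Definition 4.** *A finite real signed measure $\sigma$ on $[-R,R]$ has at most $Z$ sign changes if there are $x_1,\dots,x_Z\in[-R,R]$ such that the measure $\prod_i(x-x_i)\,\sigma$ is nonnegative or nonpositive.*

**Proposition 2.** *Let $R,Z,\tau\ge1$, let $\sigma$ have at most $Z$ sign changes, and put $\hat\sigma(w)=\int e^{-iwx}d\sigma(x)$. For complex $\theta$ with $|\operatorname{Im}\theta|\le1$,*

$$
|\hat\sigma(\cos\theta)|\le e^{(Z+E)|\operatorname{Im}\theta|}\max_{[-1,1]}|\hat\sigma|,\qquad E=\frac{2Z}{\tau^2}+CR^2\tau^2\log(5R\tau),
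$$

*where $C$ is an absolute constant.*

Polynomials of degree $Z$ satisfy this inequality with $E=0$. A function with such growth cannot be large where its zeros are denser than the arcsine law allows. This leads to the main result.

**Theorem 3.** *Let $d=1$ and $\nu=0$, and let $\rho$ and $f\in\mathcal L^2_\rho(X)$ be arbitrary. Suppose the algorithm makes $n\ge2$ steps, each with accuracy at least $e^{-\sqrt n}$. Then, for every interval $I\subset[-s,s]$,*

$$
|\pi_n(I)-\omega(I)|\le C\sqrt{1+Rs}\;\frac{\log n}{n^{1/4}},
$$

*where $C$ is an absolute constant.*

The accuracy condition is weak enough to cover penalized least squares selection of the frequency. The theorem also extends to differentiable convex losses. Both facts are shown in the remarks that close Appendix B.

### 2.4 Unpenalized fit in several dimensions

Put $k_n=(2n\,d!)^{1/d}$. The polynomials of degree at most $k_n$ form a space of dimension asymptotic to $2n$, and Taylor expansion to that degree approximates a band-limited target with error at most $k_n^{-(1+o(1))k_n}$. The spectrum can avoid equilibrium only if the greedy error improves on this exponent infinitely often.

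**Proposition 4.** *Let $\nu=0$, $f\in\mathcal B$, and $\liminf\gamma_n>0$. Suppose that for every $\epsilon>0$,*

$$
\|r_n\|_\rho\ge k_n^{-(1+\epsilon)k_n}\quad\text{for all large }n. \tag{2}
$$

*Then $\pi_n\to\omega$ weakly.*

To show that (2) is typical, we perturb an arbitrary target. Let $D_L=\binom{L+d}d$, let $\zeta_{L,\alpha}$ be independent and uniform on $[-1,1]$, and define

$$
\psi_{L,\alpha}(x)=\prod_{i=1}^d\sin(sx_i/L)^{\alpha_i},\qquad 
\xi=\sum_{L\ge1}\frac{2^{-L}}{D_L}\sum_{|\alpha|\le L}\zeta_{L,\alpha}\psi_{L,\alpha}.
$$

Expanding the sines into exponentials gives $\|\psi_{L,\alpha}\|_{\mathcal B}\le1$, and hence $\|\xi\|_{\mathcal B}\le1$.

**Theorem 5.** *Suppose $\rho$ dominates a positive multiple of the Lebesgue measure on some cube. Fix nonempty finite sets $\Omega_n\subset\Omega$ with $\log|\Omega_n|=o(n^{1/d}\log n)$. Let $f=g+\delta\xi$, where $g\in\mathcal B$ and $\delta>0$ are arbitrary. Almost surely, every run with $\nu=0$ and $w_n\in\Omega_n$ for all $n$ satisfies (2). Hence every such run with $\liminf\gamma_n>0$ has $\pi_n\to\omega$.*

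For grid search no assumption on the accuracy is needed, and both limits occur for the same target.

**Corollary 6.** *In the setting of Theorem 5, let $\Omega_n$ be an $sn^{-3}$-net of $\Omega$ of size polynomial in $n$, and let $w_n$ maximize $|\hat r_{n-1}|$ over $\Omega_n$. Let $\mu$ represent $f$. Almost surely,*

$$
\pi_n\to|\mu|/\|f\|_{\mathcal B}\quad\text{for every }\nu>0,\qquad \pi_n\to\omega\quad\text{for }\nu=0 .
$$

## 3 Examples

In this section, we apply the results to three kinds of data.

**A nearly pure tone.** Take $g(x)=\cos\langle w_*,x\rangle$ with $w_*\in\Omega$ and a small $\delta$ in Corollary 6. For $\nu>0$, the limit spectrum gives mass at least $(1-\delta)/(1+\delta)$ to $\{\pm w_*\}$. For $\nu=0$, the limit does not depend on $w_*$, and its density is unbounded at the edge of the band.

**A finite sample.** If $\rho$ is an empirical measure, the features span $\mathcal L^2_\rho(X)$ and every target lies in $\mathcal B$. For $\nu>0$, the limit spectra are those of interpolants with least total variation. The procedure thus solves an $\ell_1$ problem using only $\ell_2$ fits. For $\nu=0$ and $d=1$, Theorem 3 gives the same bound for informative labels and for pure noise, at every step until the data are interpolated.

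**An exceptional target.** Let $d\ge2$, let $\rho$ be uniform on $[-1,1]^d$, and let $f$ depend only on $x_1$. If a residual $r$ depends only on $x_1$, then $\hat r(v)=\hat r(v_1,0,\dots,0)\prod_{i\ge2}(\sin v_i)/v_i$. By induction, exact maximization keeps all frequencies on the first axis. So the equilibrium law cannot hold for every target when $d\ge2$.

## 4 Discussion

In this section, we describe the scope of the results and their relation to earlier work.

**Role of the penalty.** Ridge regression is chosen in [13] for its computational convenience. Our results show that it is also what makes the limit spectrum depend on the target. Since the penalty equalizes amplitudes, the importance of a frequency eventually shows in how often it is selected. An amplitude cut-off does not measure this.

**Limitations.** The results assume exact arithmetic in the linear fits, and we report no experiments. We do not claim that the exponent $1/4$ is sharp, and we do not locate the transition between the two laws when $\nu$ decreases with $n$. Theorem 1 does not cover targets outside $\mathcal B$. For $d\ge2$ and exact maximization over all of $\Omega$, Proposition 4 applies, but we have not shown that (2) is typical.

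**Other approaches.** For $\nu=0$, the procedure is the orthogonal greedy algorithm with features added in pairs. Equivalently, it is $f$-greedy kernel interpolation of $\hat f$. Li and Siegel [11] and Wenzel et al. [17] bound the errors of these algorithms but do not identify a distribution of the selected points. Wenzel et al. [16] prove quasi-uniformity for Sobolev kernels, using a rule that excludes points where the power function is small. Our procedure has no such constraint.

Convergence to the equilibrium measure is known for Leja and pseudo-Leja sequences [2, 3], in several variables through the theorem of Berman et al. [1]. These sequences are defined by making a Vandermonde determinant large, and no target enters. Proposition 4 also uses [1], but has to derive the determinant bound from the residuals. Triangular matrices are used to analyze greedy algorithms in [4], and interpolation by exponentials is compared with polynomial interpolation in [19]. The closest target-dependent result we know is the theorem of Kadec [7] that the alternation points of best polynomial approximations follow the arcsine law along a subsequence. That subsequence cannot be dispensed with [12], whereas Theorem 3 holds at every step and uniformly in the target.

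The link between equal amplitudes and sampling from the amplitude spectrum is due to Kammonen et al. [8], who build a Metropolis sampler on it. Huang et al. [6] prove convergence for a related resampling method. Theorem 1 shows that the greedy construction reaches this distribution without moving or discarding a feature. Its proof treats the procedure as a vertex direction method [18] for the optimal design problem of Elfving [5], here in a Hilbert space where the optimal design is singular.

## A Preliminaries

**Theorem A.1.** [Pólya and Szegő, 14, Part III, Problem 206.2] *A nonzero sum $\sum_{j=1}^Nc_je^{iv_jx}$ with $v_j\in[-1,1]$ has at most $N-1+2R/\pi$ zeros in $[-R,R]$.*

**Theorem A.2.** [Erdős and Turán, see 10, Chapter 2] *Let $c_l$ be the Fourier coefficients of the empirical measure of finitely many points on a circle. For every integer $H\ge1$, the measure of any arc differs from its normalized length by at most $C\big(1/H+\sum_{l=1}^H|c_l|/l\big)$, with $C$ absolute.*

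**Theorem A.3.** [Kellogg, 9] *On the unit ball $\Omega\subset\mathbb R^d$, a polynomial $P$ of degree at most $L$ has Lipschitz constant at most $L^2\|P\|_\Omega$.*

The case of complex coefficients follows by considering $\operatorname{Re}(e^{it}P)$.

**Theorem A.4.** [Berman et al., 1; see 3, Theorem 7 and Section 5] *For each $L$, let $p=(p_1,\dots,p_{D_L})^\top$ be a basis of the polynomials of degree at most $L$, and take $D_L$ points $v_i$ in the unit ball $\Omega\subset\mathbb R^d$. Suppose $|\det[p(v_1),\dots,p(v_{D_L})]|$ is at least $e^{-o(LD_L)}$ times its maximum over $\Omega^{D_L}$. Then the empirical measures of these points converge weakly to $\omega$.*

The same holds along any sequence of degrees tending to infinity: pass to strictly increasing subsequences and fill the gaps with maximizing configurations.

## B Proofs

By rescaling, we assume throughout that $s=1$ and $R\ge1$. This replaces $R$ by $\max\{1,Rs\}$.

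**Proof of Theorem 1.** Let $K_n=\nu I+\sum_{j\le n}A_{w_j}A_{w_j}^*$. The normal equations of ridge regression give $r_n=\nu K_n^{-1}f\neq0$ and, for every $h$,

$$
\nu\langle h,K_n^{-1}h\rangle_\rho=\min_c\Big\{\Big\|h-\sum_{j\le n}A_{w_j}c_j\Big\|_\rho^2+\nu\sum_{j\le n}|c_j|^2\Big\}. \tag{3}
$$

In particular, the optimal value at step $n$ is $J_n=\langle f,r_n\rangle_\rho>0$.

Put $\Lambda_n=A_{w_n}^*K_{n-1}^{-1}A_{w_n}$. We claim that $\|\Lambda_n\|\to0$. Partition $\Omega$ into finitely many cells of diameter at most $\epsilon$, and fix $m$. For all but finitely many $n$, the cell of $w_n$ contains at least $m$ earlier frequencies. Apply (3) at step $n-1$ to $h=A_{w_n}a$ with $|a|=1$, taking $c_j=a/m$ on $m$ of these frequencies and zero elsewhere. This gives $\|\Lambda_n\|\le R^2\epsilon^2/\nu+1/m$, and the claim follows.

Let $z=\hat r_{n-1}(w_n)$. The Woodbury identity and (1) give

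$$
J_{n-1}-J_n=\frac1\nu\big\langle z,(I+\Lambda_n)^{-1}z\big\rangle\ge\frac{\gamma_n^2J_{n-1}^2}{\nu B^2(1+\|\Lambda_n\|)}.
$$

Hence $1/J_n-1/J_{n-1}\ge(1-o(1))/(\nu B^2)$, and so $\limsup nJ_n\le\nu B^2$. With $S_n=\sum_j|a_{n,j}|$, we also have the identity

$$
nJ_n=n\|r_n\|_\rho^2+\nu S_n^2+\frac\nu n\sum_{j\le n}\big(n|a_{n,j}|-S_n\big)^2. \tag{4}
$$

Therefore $r_n\to0$ and $\limsup S_n\le B$.

The measure $\mu_n=\frac12\sum_j(a_{n,j}\delta_{w_j}+\overline{a_{n,j}}\,\delta_{-w_j})$ represents $f_n$ and has total variation at most $S_n$. Each of its weak limit points represents $f$, so $\liminf S_n\ge B$. Thus $S_n\to B$, and the other two terms in (4) tend to zero. This proves the two displayed limits.

Finally, let $\pi_n\to\pi_\infty$ along a subsequence, and pass to a further subsequence with $\mu_n\to\mu$. For continuous $\varphi$, the second limit yields

$$
\Big|\int\varphi\,d\mu_n\Big|\le B\int|\varphi|\,d\pi_n+o(1).
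$$

Hence $|\mu|\le B\pi_\infty$. As $|\mu|(\Omega)\ge B$, the two measures are equal. ∎

**Proof of Proposition 2.** We may assume $\sigma\ne0$. For an entire function $g(w)=\sum g_mw^m$, write $\|g\|_t=\sum|g_m|t^m$.

*Step 1: Newton expansion.* Let $\bar x$ be the mean of the points in Definition 4, and put $y_i=x_i-\bar x$. These numbers lie in $[-2R,2R]$ and sum to zero. Order them so that all partial sums lie in $[-2R,2R]$, by always appending a term whose sign is opposite to that of the current sum. Let $\tilde\sigma$ be $\sigma$ translated by $-\bar x$, and put

$$
G(w)=\int e^{-iwy}\,d\tilde\sigma(y)=e^{iw\bar x}\hat\sigma(w).
$$

The divided difference of $y\mapsto e^{-iwy}$ at nodes $z_0,\dots,z_j\in[-2R,2R]$ equals $\frac{(-iw)^j}{j!}\beta(w)$, where

$$
\beta(w)=\sum_{m\ge0}\frac{j!}{(j+m)!}\,h_m(z_0,\dots,z_j)(-iw)^m
$$

and $h_m$ is the complete homogeneous symmetric polynomial. From $|h_m|\le\binom{j+m}m(2R)^m$ we obtain

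$$
\beta(0)=1,\qquad\|\beta\|_t\le e^{2Rt}\quad(t>0). \tag{5}
$$

Suppose in addition that $|\sum_i z_i|\le2R$ and $j\ge j_0:=\lceil15R^2\tau^2\rceil$. Put $u=\tau/(j+1)$, so that $2Ru\le1/2$. We use $j!/(j+m)!\le(j+1)^{-m}$ and the power series identity $\sum_mh_mu^m=\exp\big(\sum_{l\ge1}\frac{u^l}l\sum_iz_i^l\big)$. Bounding coefficients by their absolute values gives

$$
\|\beta\|_\tau\le\sum_m|h_m|u^m\le\exp\big(2Ru+(j+1)(2Ru)^2\big)\le e^{2/5}<\tfrac32. \tag{6}
$$

Now write Newton's formula for $e^{-iwy}$ with nodes $y_1,\dots,y_Z$, including the remainder, and integrate against $\tilde\sigma$. The result has the form

$$
G(w)=\sum_{j=0}^Zb_jw^j\beta_j(w).
$$

For $j<Z$, the function $\beta_j$ corresponds to the nodes $y_1,\dots,y_{j+1}$. The remainder is integrated against $\prod_i(y-y_i)\,\tilde\sigma$, which has constant sign. Hence $\beta_Z$ is an average of the functions corresponding to the nodes $y_1,\dots,y_Z,y$. If that measure vanishes, take $b_Z=0$ and $\beta_Z=1$. So every $\beta_j$ satisfies (5), and those with $j\ge j_0$ satisfy (6).

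*Step 2: the coefficients.* For $t_0=1/(5R)$, (5) gives $\|\beta_j-1\|_{t_0}\le1/2$. By the triangle inequality, $\sum_j|b_j|t_0^j\le2\|G\|_{t_0}$. Therefore

$$
\sum_{j<j_0}|b_j|\tau^j\le2(5R\tau)^{j_0}\|G\|_\tau .
$$

In the same way, (6) and (5) give

$$
\frac12\sum_{j\ge j_0}|b_j|\tau^j\le\Big\|\sum_{j\ge j_0}b_jw^j\beta_j\Big\|_\tau\le\|G\|_\tau+e^{2R\tau}\sum_{j<j_0}|b_j|\tau^j .
$$

Combining these bounds with (5), we get for every $T\ge\tau$

$$
\|G\|_T\le(T/\tau)^Z\exp\big(2RT+CR^2\tau^2\log(5R\tau)\big)\|G\|_\tau. \tag{7}
$$

*Step 3: convexity.* Let $\Psi(y)=\log\max_{\operatorname{Im}\theta=y}|\hat\sigma(\cos\theta)|$. This function is even, and it is convex by the three lines theorem. For $y>0$, the maximum is taken over the ellipse with semi-axes $\cosh y$ and $\sinh y$.

Choose $y_0>1$ with $\sinh y_0=\tau+1/\tau$. The ellipse at $y_0$ encloses the disc of radius $\tau+1/\tau$, so Cauchy's estimates give

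$$
\|G\|_\tau\le(1+\tau^2)e^{2R\tau+\Psi(y_0)}.
$$

The ellipse at $y_0+1$ lies in the disc of radius $T=e(\tau+2/\tau)\le9\tau$, so $e^{\Psi(y_0+1)}\le e^{RT}\|G\|_T$. Since $\log(T/\tau)\le1+2/\tau^2$, (7) yields $\Psi(y_0+1)-\Psi(y_0)\le Z+E$. By convexity, $\Psi(y)-\Psi(0)\le(Z+E)y$ for $0\le y\le1$. ∎

**Proof of Theorem 3.** All constants in this proof are absolute. We may assume $R\le\sqrt n$, as the claim is otherwise trivial. The signs of the frequencies are immaterial, so write $w_j=\cos\theta_j$ with $\theta_j\in[0,\pi/2]$.

Put $\gamma=e^{-\sqrt n}$, $F_k=\hat r_{k-1}$, and $M_k=\|F_k\|_\Omega>0$. The normal equations give $F_k(\pm w_j)=0$ for $j<k$, while $|F_k(w_k)|\ge\gamma M_k$. In particular, the frequencies are distinct.

*Step 1: removing the target.* Let $q=\lceil\sqrt n\rceil$. Split $\{1,\dots,n\}$ into at most $q$ blocks of at most $q$ consecutive indices, and consider a block that starts at $m+1$. We claim that for all but one index $k$ in the block, there is an $l$ in the block such that $G=F_k-F_l$ satisfies

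$$
|G(w_k)|\ge\tfrac14\gamma^2\|G\|_\Omega>0. \tag{8}
$$

Let $M_{l_0}$ be the least value of $M_l$ in the block. Let $l_1$ be the last index in the block with $M_{l_1}\le2M_{l_0}/\gamma$, and take $k\ne l_1$.

- If $M_k>2M_{l_0}/\gamma$, choose $l=l_0$. Then $|G(w_k)|\ge\gamma M_k/2$ and $\|G\|_\Omega\le2M_k$.
- Otherwise $k<l_1$, and we choose $l=l_1$. Then $F_l(w_k)=0$, so $|G(w_k)|\ge\gamma M_k$. Also $\|G\|_\Omega\le3M_k/\gamma$.

This proves the claim.

The function $G$ is the Fourier transform of $(f_{l-1}-f_{k-1})\rho$. By Theorem A.1, this measure has at most $Z=2(m+q)+\lceil R\rceil$ sign changes; unused points in Definition 4 are placed at $-R$. Apply Proposition 2 with $\tau^2=\sqrt n/R$, for which $E\le CR\sqrt n\log n$. Jensen's formula on the unit disc about $\theta_k$ and (8) then give

$$
\sum_{\theta\,:\,G(\cos\theta)=0}\log^+\frac1{|\theta-\theta_k|}\le\frac2\pi(Z+E)+\log\frac4{\gamma^2}\le\frac{4k}\pi+CR\sqrt n\log n. \tag{9}
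$$

Here $2/\pi$ is the mean of $|\operatorname{Im}\theta|$ over the boundary of the disc.

*Step 2: an energy bound.* Let $\kappa$ be the $\pi$-periodic function given for $|t|\le\pi/2$ by

$$
\kappa(t)=(1-|t|)_++\int_{1/n}^1\Big(1-\frac{|t|}u\Big)_+\frac{du}u .
$$

With the lower limit $0$ in place of $1/n$, this expression equals $\log^+(1/|t|)$. Hence, on that interval,

$$
0\le\kappa(t)\le\min\{\log^+(1/|t|),\,1+\log n\}.
$$

Put $\Phi_{jk}=\kappa(\theta_k-\theta_j)+\kappa(\theta_k+\theta_j)$. The zeros in (9) include $\pm\theta_j+\pi\mathbb Z$ for all $j\le m$. These zeros are distinct once we omit the at most two indices with $w_j\in\{0,1\}$. The omitted indices and those with $m<j\le k$ contribute at most $Cq\log n$ to $\sum_{j\le k}\Phi_{jk}$. So each $k$ satisfying (8) has

$$
\sum_{j\le k}\Phi_{jk}\le\frac{4k}\pi+CR\sqrt n\log n .
$$

For each of the at most $q$ remaining indices, the sum is at most $2n(1+\log n)$. As $\Phi$ is symmetric and nonnegative,

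$$
\sum_{j,k\le n}\Phi_{jk}\le\frac{4n^2}\pi+CRn^{3/2}\log n. \tag{10}
$$

*Step 3: discrepancy.* We have the absolutely convergent expansion $\kappa(t)=\sum_{l\in\mathbb Z}\kappa_l\cos2lt$, where, with $\operatorname{sinc}t=(\sin t)/t$,

$$
\kappa_l=\frac1\pi\Big(\operatorname{sinc}^2l+\int_{1/n}^1\operatorname{sinc}^2(lu)\,du\Big)\ge0 .
$$

Thus $\kappa_0=(2-1/n)/\pi$. Restricting the integral to $[1/(2l),1/l]$ shows that $\kappa_l\ge1/(9l)$ for $1\le l\le n/2$.

With $c_l=\frac1n\sum_j\cos2l\theta_j$, the left side of (10) equals $2n^2\sum_{l\in\mathbb Z}\kappa_lc_l^2$. The term $l=0$ cancels $4n^2/\pi$ up to $O(n)$, which leaves

$$
\sum_{1\le l\le n/2}\frac{c_l^2}l\le\frac{CR\log n}{\sqrt n}.
$$

By the Cauchy–Schwarz inequality, $\sum_{1\le l\le n/2}|c_l|/l\le C\sqrt R\,n^{-1/4}\log n$.

The $c_l$ are the Fourier coefficients of the empirical measure of the points $\theta_j$ and $\pi-\theta_j$ on $\mathbb R/\pi\mathbb Z$. The cosine maps these points to $\pm w_j$, and it maps the uniform law on $[0,\pi]$ to $\omega$. Identifying the endpoints affects a mass of at most $1/n$. Theorem A.2 with $H=\lfloor n/2\rfloor$ completes the proof. ∎

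**Proof of Proposition 4.** Fix $\epsilon\in(0,1/2)$ and $0<\gamma<\liminf\gamma_n$, and let $n$ be large. Put

$$
k=k_n,\qquad L=\lceil(1+3\epsilon)k\rceil,\qquad D=D_L,\qquad \eta=k^{-\epsilon k}.
$$

Then $D=(1+o(1))(1+3\epsilon)^d\,2n$, and $\eta$ decays faster than every power of $n$. Constants may depend on everything except $n$.

*Step 1: polynomial approximation.* For $j\le n$, let $F_j=\hat r_{j-1}/\|\hat r_{j-1}\|_\Omega$. The fits are orthogonal projections onto nested spaces, so (1) gives

$$
\|r_n\|_\rho\|r_{j-1}\|_\rho\le\|r_{j-1}\|_\rho^2=\langle f,r_{j-1}\rangle_\rho\le\|f\|_{\mathcal B}\|\hat r_{j-1}\|_\Omega .
$$

By (2) and Stirling's formula, the Taylor polynomial $P_j$ of $F_j$ of degree $L-1$ satisfies

$$
\|F_j-P_j\|_\Omega\le\frac{R^L}{L!}\,\frac{\|r_{j-1}\|_\rho}{\|\hat r_{j-1}\|_\Omega}\le\frac{R^L\|f\|_{\mathcal B}}{L!\,\|r_n\|_\rho}\le\eta .
$$

Theorem A.3 now gives

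$$
|F_j(w)-F_j(v)|\le2L^2\|w-v\|+2\eta\qquad(v,w\in\Omega). \tag{11}
$$

This step does not use the assumption on $\gamma_n$.

*Step 2: a triangular system.* For $\epsilon n\le i<j\le n$, we have $F_j(w_i)=0$ and $|F_j(w_j)|\ge\gamma$. By (11), $\|w_i-w_j\|\ge\gamma/(4L^2)$. So at most one of these frequencies has norm below $\gamma/(8L^2)$, and we discard it. List the remaining points $\pm w_j$ in order of increasing $j$ as $v_1,\dots,v_N$. Then $2(1-\epsilon)n-2\le N\le2n$.

For $v_a=\pm w_j$, define

$$
u_a(w)=\frac{F_j(w)}{2F_j(v_a)}\Big(1+\frac{\langle w,v_a\rangle}{\|v_a\|^2}\Big).
$$

This function equals $1$ at $v_a$ and vanishes at $-v_a$ and at $\pm w_i$ for $i<j$. Hence the matrix $U=[u_a(v_b)]$ is triangular with determinant $1$. Moreover $\|u_a\|_\Omega\le CL^2$, and $u_a$ is uniformly within $CL^2\eta$ of a polynomial of degree at most $L$.

Let $p=(p_1,\dots,p_D)^\top$ be a real basis of the polynomials of degree at most $L$, orthonormal for the uniform probability measure on $\Omega$. Put $V=[p(v_1),\dots,p(v_N)]$. Expanding the approximating polynomials in this basis gives a matrix $\Gamma$ with

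$$
\|U\|\le n^C,\qquad\|\Gamma\|\le n^C,\qquad\|U-\Gamma V\|\le n^C\eta
$$

in the operator norm.

*Step 3: a large determinant.* Let $N'=\lfloor(1-\epsilon)N\rfloor$, and let $\sigma_i$ denote the $i$-th largest singular value. From

$$
1=\prod_i\sigma_i(U)\le n^{CN}\sigma_{N'}(U)^{N-N'}
$$

we get $\sigma_{N'}(U)\ge n^{-C/\epsilon}$. The bounds of Step 2 then give $\sigma_{N'}(V)\ge n^{-C}$, with a larger $C$.

The principal minors of $V^\top V$ of order $N'$ sum to at least $\sigma_{N'}(V)^{2N'}$, and there are at most $2^N$ of them. Hence some $N'$ columns of $V$ span a parallelepiped of volume at least $n^{-Cn}$.

Every proper subspace of $\mathbb R^D$ is at distance at least $1$ from some $p(v)$ with $v\in\Omega$. Indeed, for a unit normal vector $c$, the polynomial $c^\top p$ has mean square $1$. We can therefore add points one at a time until we have $D$ points whose determinant is at least $n^{-Cn}$ in absolute value.

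By Theorem A.3, a polynomial of degree at most $L$ retains half of its maximal modulus within distance $1/(2L^2)$ of a maximizer in $\Omega$. This gives $\|p(v)\|\le CL^d$. By Hadamard's inequality, every configuration of $D$ points has determinant at most $n^{Cn}$. Since $n\log n=o(LD)$, Theorem A.4 shows that the empirical measures of our $D$ points converge to $\omega$.

These points include at least $(1-\epsilon)^2\,2n-3$ of the points $\pm w_j$, $j\le n$. Their empirical measure is therefore within $C_d\,\epsilon+o(1)$ of $\pi_n$ in total variation, where $C_d$ depends only on $d$. Letting $\epsilon\to0$ completes the proof. ∎

**Proof of Theorem 5.** We first show that there is a $c>0$ such that, for all large $L$ and all $\zeta\in\mathbb R^{D_L}$,

$$
\Big\|\sum_{|\alpha|\le L}\zeta_\alpha\psi_{L,\alpha}\Big\|_\rho\ge(c/L)^L\|\zeta\|. \tag{12}
$$

The sum equals $P(t)=\sum_\alpha\zeta_\alpha L^{-|\alpha|}t^\alpha$ at $t_i=L\sin(x_i/L)$. For large $L$, the map $x\mapsto t$ is injective on the given cube, has Jacobian at most $1$, and has an image containing a fixed cube $Q$. So the left side of (12) is at least a constant times $\|P\|_{\mathcal L^2(Q)}$. Expansion in products of Legendre polynomials shows that the coefficient vector of $P$ has norm at most $C^L\|P\|_{\mathcal L^2(Q)}$. This proves (12).

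Fix $\epsilon>0$ and a large $n$, and put $k=k_n$, $L=\lceil(1+\epsilon)k\rceil$, and $D=D_L$. Then $(1+\epsilon)2n\le D\le Cn$. Condition on all coefficients of $\xi$ except those of level $L$. The target becomes $f=h+T\zeta$, with $h$ fixed, $T$ linear, and $\zeta$ uniform on $[-1,1]^D$. By (12),

$$
\|T\zeta\|_\rho\ge k^{-(1+2\epsilon)k}\|\zeta\|\qquad(\zeta\in\mathbb R^D).
$$

Fix a tuple in $\Omega_1\times\dots\times\Omega_n$, and let $W$ be the span of its features. As $\dim W\le2n$, the subspace $S=\{\zeta:T\zeta\perp W\}$ has dimension at least $2\epsilon n$. Consider the event

$$
\operatorname{dist}(f,W)<k^{-(1+3\epsilon)k}.
$$

If two vectors in this event differ by $\zeta'\in S$, then $\|T\zeta'\|_\rho=\operatorname{dist}(T\zeta',W)\le2k^{-(1+3\epsilon)k}$. Hence every section of the event parallel to $S$ has diameter at most $2k^{-\epsilon k}$. The projection of the cube onto $S^\perp$ has diameter at most $2\sqrt D$. By Fubini's theorem, the probability of the event is at most

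$$
\big(2k^{-\epsilon k}\big)^{2\epsilon n}D^{D/2}\le\exp(-\epsilon^2nk\log k).
$$

The number of tuples is $\exp(o(nk\log k))$. By a union bound and the Borel–Cantelli lemma, almost surely the event fails for all tuples once $n$ is large. Taking a sequence $\epsilon\to0$ shows that no run terminates and that every run satisfies (2). The last claim follows from Proposition 4. ∎

**Proof of Corollary 6.** Almost surely $f\ne0$ and the conclusion of Theorem 5 holds. By Theorems 1 and 5, it suffices to show that $\gamma_n\to1$.

For $\nu=0$, condition (2) holds, so (11) with $j=n$ gives $1-\gamma_n\le2L^2n^{-3}+2\eta$. This tends to zero because $L=O(n)$.

For $\nu>0$, we have $\|r_{n-1}\|_\rho\le\|f\|_\rho$, so $\hat r_{n-1}$ has Lipschitz constant at most $R\|f\|_\rho$. By (1) and $\|K_{n-1}\|\le\nu+n$,

$$
\|\hat r_{n-1}\|_\Omega\ge\frac{J_{n-1}}{\|f\|_{\mathcal B}}\ge\frac{\nu\|f\|_\rho^2}{(\nu+n)\|f\|_{\mathcal B}}.
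$$

Hence $1-\gamma_n=O(n^{-2})$. ∎

**Remark 1.** Let $\nu=0$, and suppose $w_n$ is found by minimizing $\|f-c'f_{n-1}-A_wc\|_\rho^2+\lambda|c|^2$ over $w$, $c'$ and $c$, with a fixed $\lambda>0$. This is the selection rule of [13] with the penalty placed on the new amplitude. Let $\Pi$ be the orthogonal projection onto $f_{n-1}^\perp$ and $z=\hat r_{n-1}(w)$. For fixed $w$, the minimum equals

$$
\|r_{n-1}\|_\rho^2-\big\langle z,(\lambda I+A_w^*\Pi A_w)^{-1}z\big\rangle .
$$

The subtracted term lies between $|z|^2/(1+\lambda)$ and $|z|^2/\lambda$. Hence $\gamma_n^2\ge\lambda/(1+\lambda)$, and Theorem 3 applies for all large $n$.

**Remark 2.** Consider a finite sample $(x_i,y_i)$ in one dimension and a loss $\ell$ that is convex and differentiable in its first argument. Let $f_n$ minimize the empirical loss over the span of the selected features, assuming a minimizer exists, and replace the measure $r_n\rho$ by $-\sum_i\ell'(f_n(x_i),y_i)\delta_{x_i}$. Its Fourier transform vanishes at the selected frequencies by optimality. As $\ell'$ is nondecreasing, each atom of the difference between the measures at steps $k$ and $l$ is zero or has the sign of $f_l-f_k$. The proof of Theorem 3 uses only these two properties of the fit, so its bound holds for every such loss.
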